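\documentclass[11pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ea}{\mathsf{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\avg}{avg}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Greedy Gossip Can Beat the Maximum-Degree Limit at High Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This paper studies the true rate of convergence of \emph{greedy gossip with eavesdropping} (GGE), the consensus algorithm in which a randomly activated node averages with the neighbor that differs from it most. The known analysis bounds the averaging time through a worst-case one-step constant. That bound improves on the bound for randomized gossip by at most the maximum degree $d_{\max}$. Whether the algorithm itself obeys these two limits was left open. We show that it obeys neither. We construct $n$-node graphs, with $O(n)$ edges and unbounded maximum degree, on which the worst-case averaging time of GGE at every accuracy $\epsilon\le 1/n$ is $(\log n)^c$ times smaller than the one-step bound and $d_{\max}(\log n)^c$ times smaller than that of randomized gossip. Here $c>0$ is a small absolute constant. At accuracy $1/n$, no graph allows more than $O(\log n)$ in place of $(\log n)^c$. The proof shows that greedy choices among fluctuating values break reciprocity. As a result, symmetric pairwise averaging, with no momentum and no location information, can act on large scales as a nonreversible diffusion.
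\end{abstract}

\section{Introduction and Background}

In the average consensus problem, each of $n$ nodes holds a number, and all of them must learn the mean by talking to their neighbors. Gossip algorithms repeatedly let two neighbors replace their values by the average of the two. In randomized gossip \cite{boyd06} the activated node draws its partner at random, and the averaging time is determined up to constants by an eigenvalue. \"Ustebay, Oreshkin, Coates and Rabbat \cite{ustebay} observed that wireless nodes overhear their neighbors and can therefore choose better. In their algorithm, greedy gossip with eavesdropping (GGE), the partner is the neighbor with the most distant value.

The rate analysis in \cite{ustebay} reaches two conclusions. The mean squared error contracts in each step by a graph constant $A(G)$, which is offered as the counterpart of the eigenvalue. The resulting bound on the averaging time is at most $d_{\max}$ times better than the bound for randomized gossip. Both conclusions concern one step from the worst state. For randomized gossip this is enough, because a slow eigenvector persists in the mean. Nothing of the kind is known for GGE. The authors of \cite{ustebay} point out that they compare only upper bounds, and they report simulations in which the actual performance follows those bounds. Is $1-A(G)$ then the true rate of GGE up to a constant? Is the gain from greed always $O(d_{\max})$?

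In this paper we answer both questions in the negative. On a specially constructed family of graphs with unbounded maximum degree, at accuracies $\epsilon\le1/n$, the unmodified algorithm beats both limits by a factor $(\log n)^c$ (Theorem~\ref{th:main}). An elementary lower bound shows that this factor is $O(\log\epsilon^{-1})$ on every graph (Theorem~\ref{th:lower}). At accuracy $1/n$ our result is thus optimal up to the value of $c$.

The construction has three parts. The first is a small subgraph in which one node shuttles between two values and is chosen by a neighbor at only one of them. The average flow through this subgraph is not a gradient. Next, we spread copies of the subgraph over a discretized Gaussian space, averaging over orientations. The nonlinearity cancels, and what remains is a linear diffusion whose matrix is slightly nonsymmetric. Finally, the asymmetry available in this way is confined to a small fixed angle, so we need a matrix that turns a small angle into an unbounded gain. A fractional difference matrix does this. All of its eigenvalues equal one, while its symmetric part, which is what a single step measures, has arbitrarily small eigenvalues.

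\subsection{Background and Related Work}

Later analyses of greedy partner selection also rest on one-step contraction. Shin et al.~\cite{shin19} choose greedily from a random sample of neighbors and obtain bounds between those of GGE and randomized gossip. Verma et al.~\cite{verma22} use greedy averaging inside distributed subgradient methods. Costantini et al.~\cite{costantini22} study a local Gauss--Southwell rule for decentralized optimization, and the ratio of their greedy and uniform guarantees again lies between one and the maximum degree. Up to normalization, $1-A(G)$ is the constant $\lambda_\infty$ of Bobkov, Houdr\'e and Tetali \cite{bht00}; see \cite{klt22} for its relation to vertex expansion and fastest mixing chains. Olshevsky and Tsitsiklis \cite{ot10} prove a quadratic lower bound on the path for memoryless rules with smooth updates, a class that excludes GGE. We know of no earlier example in which the worst-case rate of GGE exceeds $1-A(G)$ by an unbounded factor.

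Gossip is usually accelerated by changing the algorithm, for example through geographic routing \cite{dimakis08}, node memory \cite{oreshkin10} or nonreversible lifted chains \cite{clp99,jung10}. In our networks nonreversibility arises from the greedy rule alone.

The linear ingredients of the proof are classical. A skew drift accelerates a Gaussian diffusion \cite{hwang93,lnp13}, although those works place no small-angle constraint on the drift. Fractional integration is the standard example of a sectorial operator with one-point spectrum \cite{gk69}, and our matrix is a discrete relative of it. We also use standard facts about Hermite expansions \cite{janson97}.

\subsection{Paper Organization}

Section~\ref{sec:alg} defines the algorithms, and Section~\ref{sec:conv} states the two theorems and proves the second. Section~\ref{sec:junction} analyzes the nonreciprocal subgraph. Section~\ref{sec:network} builds the network, and Section~\ref{sec:proof} proves Theorem~\ref{th:main}. Section~\ref{sec:concl} discusses what remains open.

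\section{Greedy Gossip and Its One-Step Constant}
\label{sec:alg}

Let $G$ be a connected graph on $n\ge3$ nodes, and let $\N_s$ be the set of neighbors of $s$. The state after $k$ iterations is $x(k)\in\R^n$, and $\bar x$ is the constant vector with the same sum. In each iteration of GGE a uniformly random node $s$ is activated. It selects $t\in\N_s$ maximizing $|x_s-x_t|$, and both nodes take the value $(x_s+x_t)/2$. Ties are broken at random, although our proofs allow any rule. As in the analysis of \cite{ustebay}, nodes know the current values of their neighbors. We count iterations, each of which costs a bounded number of transmissions. A \emph{round} is $n$ iterations.

Neither $\|x(k)\|$ nor $\|x(k)\|_\infty$ ever increases. Put
\[
\delta_s(x)=\max_{t\in\N_s}|x_s-x_t|,\qquad F(x)=\frac12\sum_s\delta_s(x)^2 .
\]
An exchange lowers $\|x\|^2$ by half the squared difference, so
\begin{equation}
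\E\big[\|x(k)\|^2-\|x(k+1)\|^2\,\big|\,x(k)\big]=F(x(k))/n. \label{eq:energy}
\end{equation}
The constant of \cite{ustebay} is given by
\begin{equation}
1-A(G)=\min_{x\ne\bar x}\frac{F(x)}{n\|x-\bar x\|^2}. \label{eq:A}
\end{equation}
The averaging time of an algorithm is
\[
T(\epsilon)=\sup_{x(0)\neq\bar x}\ \inf\big\{k:\ \Pr\big(\|x(k)-\bar x\|\ge\epsilon\|x(0)-\bar x\|\big)\le\epsilon\big\}.
\]
The one-step bound of \cite{ustebay} for $T^{GGE}(\epsilon)$ is $3\log\epsilon^{-1}/\log A(G)^{-1}$. It is asymptotic to $3\log\epsilon^{-1}/(1-A(G))$ as $A(G)\to1$.

In randomized gossip, $s$ selects $t\in\N_s$ with a fixed probability $\pi_{st}$. The superscript $RG$ denotes the uniform choice $\pi_{st}=1/|\N_s|$. The second eigenvalue of the expected update matrix satisfies
\begin{equation}
1-\lambda_2^\pi=\min_{x\ne\bar x}\frac{\sum_{s,t}\pi_{st}(x_s-x_t)^2}{2n\|x-\bar x\|^2}. \label{eq:lambda}
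\end{equation}
Comparing a maximum with an average gives, as in \cite{ustebay},
\begin{equation}
1-\lambda_2^\pi\le 1-A(G)\le d_{\max}(1-\lambda_2^{RG}). \label{eq:sandwich}
\end{equation}
For $\epsilon\le1/4$ we have, as in \cite{boyd06},
\begin{equation}
\frac{\log\epsilon^{-1}}{4(1-\lambda_2^\pi)}\le T^\pi(\epsilon)\le\frac{4\log\epsilon^{-1}}{1-\lambda_2^\pi}. \label{eq:rg}
\end{equation}
The upper bound follows from one-step contraction and Markov's inequality. For the lower bound, start from a unit eigenvector with zero sum. Success at time $k$ forces $(\lambda_2^\pi)^k=\|\E x(k)\|\le2\epsilon$, and $\lambda_2^\pi\ge1/2$ because the expected update matrix has trace $n-1$.

Throughout, $C$ denotes an absolute constant whose value may change.

\section{Convergence Analysis}
\label{sec:conv}

\subsection{Convergence Rate: GGE vs.\ Its One-Step Bound}

Our main result is the following.

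\begin{thm}\label{th:main}
There are an absolute constant $c>0$ and a sequence of connected graphs with $n\to\infty$, $O(n)$ edges, $d_{\max}\to\infty$ and $d_{\max}=n^{o(1)}$, such that for every $0<\epsilon\le1/n$,
\[
T^{GGE}(\epsilon)\le\frac{1}{(\log n)^{c}}\cdot\frac{\log\epsilon^{-1}}{1-A(G)}
\qquad\text{and}\qquad
T^{GGE}(\epsilon)\le\frac{T^{RG}(\epsilon)}{d_{\max}(\log n)^{c}} .
\]
On these graphs, for every $x(0)$,
\[
\limsup_{k\to\infty}\frac1k\log\E\|x(k)-\bar x\|^2\le-(\log n)^c\,\big(1-A(G)\big).
\]
\end{thm}

\begin{remark}
By \eqref{eq:sandwich} and \eqref{eq:rg}, the first inequality gives $T^{GGE}(\epsilon)\le4(\log n)^{-c}\,T^\pi(\epsilon)$ for every $\pi$. This includes the optimized probabilities of \cite{boyd06}.
\end{remark}

\begin{remark}
GGE is an incremental subgradient method for the convex function $F$ \cite{ustebay}, but the subgradient flow shows no such gain. Let $v$ be a minimizer in \eqref{eq:A} with zero sum, and let $\lambda=n(1-A(G))$. Then $F(x)\ge\lambda\|x-\bar x\|^2\ge F(v)+2\lambda\langle v,x-v\rangle$. Hence $e^{-\lambda t}v$ solves $\dot x\in-\frac12\partial F(x)$ and is slow forever. The gain in Theorem~\ref{th:main} comes from the fluctuations of the discrete process.
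\end{remark}

\subsection{GGE Convergence Rate: A Limit on the Gain}

High accuracy is necessary in Theorem~\ref{th:main}.

\begin{thm}\label{th:lower}
On every connected graph with $n\ge3$ and for every $0<\epsilon\le1/4$,
\[
T^{GGE}(\epsilon)\ge\frac{(1-\epsilon)^3}{1-A(G)}\ge\frac{T^{RG}(\epsilon)}{10\,d_{\max}\log\epsilon^{-1}} .
\]
\end{thm}

\begin{IEEEproof}
Start from a minimizer $v$ in \eqref{eq:A} with zero sum and unit norm. The update $W$ on an edge $st$ is an orthogonal projection, and $Wx-v=W(x-v)-(\Id-W)v$. Thus $\|Wx-v\|^2\le\|x-v\|^2+\frac12\delta_s(v)^2$. Since $s$ is uniform, $\E\|x(k)-v\|^2\le k(1-A(G))$. If $\|x(k)\|<\epsilon$ with probability at least $1-\epsilon$, the left side is at least $(1-\epsilon)^3$. The second inequality follows from \eqref{eq:sandwich} and \eqref{eq:rg}.
\end{IEEEproof}

\section{A Junction without Reciprocity}
\label{sec:junction}

\subsection{Reservoirs and Junctions}

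Our graphs consist of large reservoirs joined by small junctions. They depend on integers $m$, $d$ and $\Lambda$.

A \emph{reservoir} is a set of $m$ nodes, some of which are called \emph{terminals}. Each terminal lies in its own clique of $d$ nodes of the reservoir. These cliques are disjoint and contain one terminal each. The non-terminal nodes also carry a $4$-regular graph with Laplacian spectral gap at least $1/2$. Such graphs exist on every sufficiently large number of nodes \cite{friedman08}.

Let $I=(I_0,I_1,I_2,I_3)$ be a list of reservoirs, not necessarily distinct. A \emph{junction of type $I$} has terminals of classes $0,1,2,3$, those of class $i$ lying in $I_i$. It has one further node, its \emph{relay}, which lies in no reservoir. Its terminals include $o,o'$ of class $0$ and $t_i$ of class $i$ for $i=1,2,3$, and it has the five edges
\[
\{\text{relay},o\},\quad \{\text{relay},t_1\},\quad \{o',t_1\},\quad \{o,t_2\},\quad \{o,t_3\}.
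\]
For each $i=1,2,3$ it also has $\Lambda$ \emph{bridges}. A bridge is an edge between two further terminals, of classes $0$ and $i$, that are used for nothing else. Every terminal belongs to exactly one junction.

The number $N_I$ of junctions of type $I$ is a multiple of $d$, and their relays are divided into cliques of size $d$. These cliques serve only to slow down randomized gossip. There are no other edges. Hence $d_{\max}\le d+3$, and every terminal and relay has degree at least $d$.

Write $\theta(s)$ for the mean of $x$ over the reservoir containing $s$. Then
\begin{equation}
\sum_{s\text{ in a reservoir}}(x_s-\theta(s))^2\le CF(x),\qquad
\sum_{\text{terminal cliques}}\ \max_{t\text{ in the clique}}(x_t-\theta(t))^2\le \frac{C}{d}F(x). \label{eq:res}
\end{equation}
The first bound follows from the spectral gap, since each terminal has a non-terminal neighbor of its own. For the second, average the inequality $(x_t-\theta(t))^2\le2\delta_s^2+2(x_s-\theta(s))^2$ over the $d$ nodes $s$ of the clique.

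\subsection{The Flow through a Junction}

First consider an \emph{ideal} junction without bridges, whose reservoir nodes are held at the values $0,z_1,z_2,z_3$. We always take $z$ of the form
\[
z=(z_1,z_2,z_3)=(a,\,b,\,a/2).
\]
Let the relay have the value $a/3$ or $2a/3$. From $a/3$ it selects $t_1$ and moves to $2a/3$. From $2a/3$ it selects $o$ and moves back. The nodes $o'$ and $t_1$ select each other, and $t_2$ and $t_3$ select $o$.

The node $o$ selects the relay exactly when the relay is at $2a/3$ and $|b|<2|a|/3$. This also returns the relay to $a/3$. Otherwise $o$ selects the more distant of $t_2$ and $t_3$. The relay therefore spends a fraction $\chi^*$ of the time at $a/3$, where $\chi^*=1/2$ if $|b|>2|a|/3$ and $\chi^*=2/3$ if $|b|<2|a|/3$. Adding the transfers, we find that the amounts lost per round by classes $1,2,3$ form the vector
\begin{equation}
J(z)=\begin{cases}
\diag(\tfrac76,\,1,\,\tfrac12)\,z & \text{if } |b|\ge\tfrac23|a|,\\
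\diag(\tfrac{11}9,\,\tfrac56,\,\tfrac12)\,z & \text{if } \tfrac12|a|\le|b|<\tfrac23|a|,\\
\diag(\tfrac{11}9,\,\tfrac12,\,\tfrac56)\,z & \text{if } |b|<\tfrac12|a|.
\end{cases} \label{eq:J}
\end{equation}
The choice made on the boundaries is immaterial. To account for the jumps of $J$, define
\[
\sep(z)=\min_{\lambda\in\{\pm1/2,\,\pm2/3\}}|b-\lambda a|,\qquad
\Err(z,\rho)=\rho+|z|\min\Big\{1,\frac{\rho^2}{\sep(z)^2}\Big\},
\]
where the last minimum is $1$ if $\sep(z)=0$. The function $\Err$ is increasing in $\rho$, homogeneous of degree one, and satisfies
\begin{equation}
\Err(z,\rho+\rho')\le2\Err(z,\rho)+2\Err(z,\rho'). \label{eq:subadd}
\end{equation}

We now compare the real junction with the ideal one. Run GGE for $L\ge1$ rounds from a state $x$, and fix a type $I$ with $N_I>0$. Let $\theta_i$ be the mean of $x$ on $I_i$, and put $\Delta_I=(\theta_i-\theta_0)_{i=1}^3$. For a given junction and iteration $k$, let $u$ be the largest value of $|x_s(k)-\theta_i|$ over all classes $i$ and all nodes $s$ in the cliques of its class-$i$ terminals. Let $\avg$ denote the expectation averaged over the $nL$ iterations and the $N_I$ junctions, and put $\mu_I=(\avg u^2)^{1/2}$. Finally, let $f_I\in\R^3$ list the expected net amounts that classes $1,2,3$ lose along junction edges, per round and per junction.

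\begin{lemma}\label{lem:junction}
There is an absolute constant $C_1$, independent of $\Lambda$, such that for every $z=(a,b,a/2)$,
\[
|f_I-\Lambda\Delta_I-J(z)|\le C_1\Err(z,\rho)+C_1\Lambda\mu_I,\qquad
\rho=|\Delta_I-z|+\mu_I+\frac{\|x\|_\infty}{\sqrt L}.
\]
\end{lemma}

\begin{IEEEproof}
An activated end of a class-$i$ bridge moves $(\theta_i-\theta_0)/2+O(u)$ across the bridge. This holds even if it selects a node of its clique, because then $|\theta_i-\theta_0|\le4u$. So the bridges contribute $\Lambda\Delta_I+O(\Lambda\mu_I)$, and we ignore them from now on.

Subtract $\theta_0$ from all values and change signs if necessary, so that $a\ge0$. Put $z_0=0$ and $\eta=u+|\Delta_I-z|$. Every node in the clique of a class-$i$ terminal is within $\eta$ of $z_i$.

\emph{Position of the relay.} Let $r$ be the value of the relay and $e$ its distance from $\{a/3,2a/3\}$. Note that for $\eta'\ge0$,
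\begin{equation}
r\ge a/2-\eta'\quad\Longrightarrow\quad|r-2a/3|\le e+2\eta'. \label{eq:side}
\end{equation}
Three kinds of event move a relay. In each we use the symmetry $r\mapsto a-r$.

(i) The relay selects a terminal, say $o$. Then $|r|\ge|r-a|-2\eta$, so either $r\ge a/2-\eta$ or $a\le2\eta$. In both cases $|r-2a/3|\le e+2\eta$, and the new value is within $e/2+2\eta$ of $a/3$.

(ii) A terminal selects the relay. If $o$ prefers the relay to $t_3$, then $|r|\ge a/2-3\eta$. Either \eqref{eq:side} applies with $\eta'=3\eta$, or $r<0$ and $|r/2-a/3|\le e$. The new distance is at most $e+4\eta$. If $t_1$ prefers the relay to $o'$, then $|a-r|\ge a/2-3\eta$, and the same bound follows by symmetry.

(iii) The relay selects another relay, with value $r'$ and distance $e'$. Assume $r'\ge r$ and put $\ell=r'-r$. Then $\ell\ge\max\{|r|,|a-r|\}-\eta$. Hence $r'\ge a-\eta$, $e\le\ell+\eta$ and $e'\le2\ell+\eta$. Also,
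\[
(r-2a/3)^2=e^2+\tfrac13a(a-2r)_+\le e^2+\tfrac13(\ell+\eta)^2.
\]
After averaging, the two squared distances sum to at most
\[
(r-2a/3)^2+(r'-2a/3)^2-\tfrac12\ell^2\le e^2+\tfrac13(\ell+\eta)^2+(e'+2\eta)^2-\tfrac12\ell^2
\le e^2+e'^2-\tfrac17\ell^2+C\eta^2 .
\]

Set $\ell=0$ when the relay, if activated, would select a terminal. By (i) and (iii), activating a relay changes the sum of $e^2$ over the relays of type $I$ by at most $-c_0(e^2+\ell^2)+C\eta^2$, for an absolute $c_0>0$. By (ii), activating $o$ or $t_1$ changes it by at most $c_0e^2/4+C\eta^2$. Initially $e\le4\|x\|_\infty+|\Delta_I-z|$. Summing the expected changes over $L$ rounds gives
\begin{equation}
\avg(\eta^2+e^2+\ell^2)\le C\rho^2. \label{eq:pos}
\end{equation}

\emph{Comparison of transfers.} Compare the junction with the ideal one whose relay is at the nearer of $a/3$ and $2a/3$. Let $\chi$ indicate that this point is $a/3$. Every difference seen by a node of the junction, except those between relays, is within $2(\eta+e)$ of its ideal value.

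For a node other than $o$, the largest ideal difference exceeds the others by at least a third of its size. Unless the node is a relay selecting a relay, it therefore either makes the ideal choice or sees only differences of size $O(\eta+e)$. In both cases its transfer is ideal up to $O(\eta+e)$. A relay selecting a relay omits an ideal transfer of size $a/3\le\ell+\eta$.

For $o$, the largest ideal difference exceeds the others by at least $\sep(z)/3$. Its transfer is ideal up to $O(\eta+e)$ unless $\eta+e\ge\sep(z)/12$, and then it is ideal up to $O(|z|+\eta+e)$. By \eqref{eq:pos} and Chebyshev's inequality, all these errors have average $O(\Err(z,\rho))$.

\emph{Time spent at $a/3$.} The ideal inflow to the relay per round is $\frac a3(\chi-(1-\chi))$ in the first case of \eqref{eq:J} and $\frac a3(\chi-2(1-\chi))$ in the others. The real inflow from terminals, summed over $L$ rounds, is at most $2\|x\|_\infty$ per relay in absolute value. Hence $a\,|\avg\chi-\chi^*|\le C\Err(z,\rho)$. The ideal losses of classes $1,2,3$ are affine in $\chi$ with slopes $O(a)$, and they equal $J(z)$ at $\chi=\chi^*$. The lemma follows.
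\end{IEEEproof}

\subsection{Averaging over Orientations}

Let $\xi,\xi'$ be independent standard Gaussian vectors in $\R^2$ under an expectation $\Ea_0$. For $|\gamma|\le1$, let $\Ea$ be the expectation with density
\[
\varpi=1+\gamma\sgn\det(\xi,\xi')
\]
relative to $\Ea_0$. These variables are unrelated to the randomness of the algorithm. Put
\[
\xi_1=\xi,\qquad \xi_2=\xi+\xi',\qquad \xi_3=\xi/2 .
\]
Under $\Ea_0$, the sign of the determinant is symmetric given any one $\xi_i$: negate $\xi'$, or exchange $\xi$ and $\xi'$. So under both expectations $\xi_i$ is centered Gaussian with covariance $c_i\Id$, where $(c_1,c_2,c_3)=(1,2,\frac14)$. For random variables, $\|\cdot\|$ is the root mean square. Let $Q$ be the counterclockwise quarter turn of $\R^2$.

\begin{lemma}\label{lem:plane}
Let $g\in\R^2$ and $z_i=\langle\xi_i,g\rangle$.
\begin{enumerate}
\item[(a)] There is a constant $\kappa\ge\Lambda$, depending only on $\Lambda$, such that
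\[
\Ea\sum_{i=1}^3\big(\Lambda z_i+J_i(z)\big)\xi_i=\kappa g-\frac{\gamma}{170\pi}\,Qg .
\]
\item[(b)] For every random $\rho\ge0$ and every $0<\zeta\le1$, $\ \|\Err(z,\rho)\|^2\le C(\zeta^{-2}\|\rho\|^2+\zeta\|z\|^2)$.
\item[(c)] If $y=(y_1,y_2,y_3)$ and each $y_i$ is a function of $\xi_i$, then $\Ea\big[|y|\,\Err(z,|y|)\big]\le C_2\|y\|^2$ for an absolute constant $C_2$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The case $g=0$ is trivial. By rotation invariance and homogeneity we may take $g=(1,0)$. Write $\xi=(p,p')$ and $\xi'=(q,q')$, so that $a=p$ and $b=p+q$.

(a) Let $\Phi(p,q)=\frac12\langle\Lambda z+J(z),z\rangle$. Since $J$ is diagonal in each case of \eqref{eq:J}, the sum in (a) equals $\Phi_p\xi+\Phi_q\xi'$ almost everywhere, where subscripts denote partial derivatives. Its first component has mean $\kappa:=2\Ea_0\Phi\ge\Lambda$.

Let $(r,\vartheta)$ be the polar coordinates of $(p,q)$. Given $(p,q)$, the $\Ea_0$-mean of $\sgn(pq'-qp')\,(p',q')$ is $\sqrt{2/\pi}\,(-q,p)/r$. Since $\Ea_0r=\sqrt{\pi/2}$, the second component has mean
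\[
\gamma\sqrt{2/\pi}\;\Ea_0\frac{p\Phi_q-q\Phi_p}{r}=\frac{\gamma}{2\pi}\int_0^{2\pi}\partial_\vartheta\Phi(\cos\vartheta,\sin\vartheta)\,d\vartheta .
\]
The derivative is taken away from the jumps, so the integral is minus the sum of the jumps of $\Phi$ around the unit circle. There is no jump at $|b|=|a|/2$. At $|b|=2|a|/3$, the first case of \eqref{eq:J} exceeds the second by
\[
\tfrac12\big(\tfrac76-\tfrac{11}9+\tfrac16\cdot\tfrac49\big)a^2=\frac{p^2}{108}.
\]
Moving counterclockwise, we enter the first case at the two points with $q=-p/3$, where $p^2=9/10$. We leave it at the two points with $q=-5p/3$, where $p^2=9/34$. The jumps sum to $\frac2{108}(\frac9{10}-\frac9{34})=\frac1{85}$.

(b) Where $\sep(z)>\zeta|z|$, we have $\Err(z,\rho)\le2\rho/\zeta$. The complementary event is a set of angles $\vartheta$ of measure $O(\zeta)$. On it, $\Err(z,\rho)\le\rho+|z|$, and it carries at most $C\zeta\|z\|^2$ of the mean of $|z|^2$.

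(c) We have $|y|\Err(z,|y|)\le C\sum_i|y_i|\Err(z,|y_i|)$ and $\varpi\le2$. It thus suffices to show that $\Ea_0[\Err(z,\rho)\mid\xi_i]\le C\rho$ for every constant $\rho$. Put $Y=q$ if $i\neq2$, and $Y=(p-q)/2$ if $i=2$. Then $Y$ is a centered Gaussian variable independent of $\xi_i$. Moreover $|z|\le C(|z_i|+|Y|)$ and $\sep(z)\ge\frac12\min_\lambda|Y-\lambda z_i|$, where $\lambda$ ranges over four nonzero absolute constants.

Fix $\lambda$ and consider $(|z_i|+|Y|)\min\{1,\rho^2/|Y-\lambda z_i|^2\}$. Where $|Y-\lambda z_i|\ge|\lambda z_i|/2$, this is at most $C\rho$. Elsewhere the first factor is at most $C|z_i|$, and the density of $Y$ is at most $1/|Y|\le C/|z_i|$. That part contributes at most $C\int_\R\min\{1,\rho^2/t^2\}\,dt\le C\rho$.
\end{IEEEproof}

The term in $Qg$ is the failure of reciprocity. We now fix the absolute constants
\begin{equation}
\Lambda=\lceil2C_1C_2\rceil+3,\qquad \alpha=\frac2\pi\arctan\frac1{170\pi\kappa}\in\Big(0,\frac12\Big). \label{eq:constants}
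\end{equation}
From here on, $C$ may depend on them.

\section{The Network}
\label{sec:network}

Let $D$ be a large even integer. We build one graph for each $D$.

\subsection{A Nearly Symmetric Matrix with Large Eigenvalues}

\begin{lemma}\label{lem:matrix}
There is a real $D\times D$ matrix $M$, with symmetric part $\Sigma$, such that:
\begin{enumerate}
\item[(a)] $\Id/D\preceq\Sigma\preceq2\,\Id$, and $v^T\Sigma v\le2D^{-\alpha}$ for some unit vector $v$;
\item[(b)] for $Z=\diag(2^{-1},\dots,2^{-D})$, the symmetric part of $ZMZ^{-1}$ is at least $\Id/2$;
\item[(c)] $M=\frac2D\sum_{\nu=1}^{D/2}B_\nu(\Id+\beta_\nu Q)B_\nu^T$, where $B_\nu\in\R^{D\times2}$, $\|B_\nu\|\le\sqrt D$ and $|\beta_\nu|\le\tan(\pi\alpha/2)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Expand $(1-t)^\alpha=1-\sum_{l\ge1}q_lt^l$. The $q_l$ are positive with sum $1$, and
\[
1-\sum_{l\le j}q_l=\prod_{i=1}^j\Big(1-\frac\alpha i\Big)\in\big[(j+1)^{-1},(j+1)^{-\alpha}\big].
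\]
Let $S$ have ones on the subdiagonal and zeros elsewhere, and put $M=\Id-\sum_{l<D}q_lS^l$. The bounds on $\Sigma$ follow from $\|S\|\le1$. For the constant unit vector $v$, summing the rows gives $v^TMv\le D^{-1}\sum_{j=1}^Dj^{-\alpha}\le2D^{-\alpha}$. Part (b) follows from $ZSZ^{-1}=S/2$.

For complex $y$ we have $y^*My=\frac1{2\pi}\int_0^{2\pi}(1-e^{it})^\alpha|\sum_ly_le^{ilt}|^2dt$, whose argument is at most $\pi\alpha/2$ in absolute value. So the skew matrix $\Sigma^{-1/2}(M-\Sigma)\Sigma^{-1/2}$ has norm at most $\tan(\pi\alpha/2)$. Write it in normal form as $\sum_\nu\beta_\nu O_\nu QO_\nu^T$, where the columns of the $O_\nu$ together form an orthonormal basis. Take $B_\nu=\sqrt{D/2}\,\Sigma^{1/2}O_\nu$.
\end{IEEEproof}

\subsection{Differences in Gaussian Space}

Let $\nu$ be uniform on $\{1,\dots,D/2\}$. Given $\nu$, draw $(\xi,\xi')$ as in Lemma~\ref{lem:plane} with $\gamma=-170\pi\kappa\beta_\nu$, which lies in $[-1,1]$ by \eqref{eq:constants}. Let $X$ be an independent standard Gaussian vector in $\R^D$. The expectations $\Ea$ and $\Ea_0$ now include $\nu$ and $X$. For $0<h\le D^{-10}$, define
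\[
X_0=X,\qquad X_i=(\Id-h^2c_iB_\nu B_\nu^T)^{1/2}X+hB_\nu\xi_i\quad(i=1,2,3).
\]
Given $\nu$, each $X_i$ is standard Gaussian. Let $L^2$ be the space of square integrable functions for the standard Gaussian measure on $\R^D$. Define random vectors in $\R^3$ by
\[
(\nabla_h\psi)_i=\frac{\psi(X_i)-\psi(X_0)}h,\qquad(\nabla_0\psi)_i=\langle\xi_i,B_\nu^T\nabla\psi(X)\rangle,
\]
the first for $\psi\in L^2$ and the second for polynomials. Component $i$ depends only on $(\nu,X,\xi_i)$, so inner products of such vectors are the same under $\Ea$ and $\Ea_0$.

We use the following facts \cite{janson97}. The space $L^2$ is the orthogonal sum of the spaces of Hermite polynomials of degrees $k=0,1,\dots$. The space of degree $k$ is isometric to the symmetric $k$-tensors. Substituting $U^TY$ for the variable, with $U$ an isometry and $Y$ standard Gaussian, acts as $U^{\otimes k}$. Conditional expectation between jointly Gaussian standard vectors with correlation matrix $U$ also acts as $U^{\otimes k}$. A polynomial of degree at most $k$ satisfies $\|\phi\|_4\le3^{k/2}\|\phi\|$.

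The form $\B(\psi,\phi)=\Ea\langle\nabla\psi(X),M\nabla\phi(X)\rangle$ vanishes between different degrees. In degree $k$ it is
\begin{equation}
\B(\psi,\phi)=k\,\big\langle\psi,(M\otimes\Id^{\otimes(k-1)})\phi\big\rangle. \label{eq:B}
\end{equation}
Let $\Pi$ be the orthogonal projection onto degrees $1,\dots,2D$.

\begin{lemma}\label{lem:gauss}
The following hold for large $D$.
\begin{enumerate}
\item[(a)] $\nabla_h$ maps different degrees to orthogonal vectors, and $\|\nabla_h\psi\|\le4\|\psi\|/h$. If $\psi$ has degree at most $k$, then $\|\nabla_0\psi\|\le C\sqrt k\|\psi\|$ and $\|\nabla_h\psi-\nabla_0\psi\|\le ChDk^2\|\psi\|$.
\item[(b)] If $w$ contains only degrees above $2D$, then $\|\nabla_hw\|\ge\|w\|$.
\item[(c)] If $\phi=\Pi\phi$, $z=\nabla_0\phi$ and $\psi\in L^2$, then
\[
\big|\Ea\langle\Lambda z+J(z),\nabla_h\psi\rangle-\kappa\B(\Pi\psi,\phi)\big|\le CD^2h^{1/64}\|\phi\|\big(\|\psi\|+\|\nabla_h\psi\|\big).
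\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Fix $\nu$ and $i$, and work under $\Ea_0$. Then $X_i=U(h)^T(X,\xi,\xi')$ for an isometry $U(h)$ with $\|U'\|^2+\|U''\|\le CD$. Hence $\nabla_h$ and $\nabla_0$ map degree $k$ in $X$ to degree $k$ in $(X,\xi,\xi')$. The second derivative of $U(h)^{\otimes k}$ has norm at most $CDk^2$, which bounds $\nabla_h-\nabla_0$. The bound on $\nabla_h$ is the triangle inequality. Finally, $\|\nabla_0\psi\|^2=\frac{13}4\Ea\langle\nabla\psi,\Sigma\nabla\psi\rangle\le Ck\|\psi\|^2$.

(b) It suffices to treat a single degree $k>2D$. Put $U_\nu=(\Id-h^2B_\nu B_\nu^T)^{1/2}$. Given $\nu$, the mean of $(w(X_1)-w(X))^2$ is $2\langle w,(\Id-U_\nu^{\otimes k})w\rangle$. We have $U_\nu^{\otimes k}\preceq U_\nu^{\otimes2D}\otimes\Id$. Up to $O(h^4D^4)$, the operator $\Id-U_\nu^{\otimes2D}$ is the sum of $\frac12h^2B_\nu B_\nu^T$ acting on each of the $2D$ factors. The mean of $B_\nu B_\nu^T$ is $\Sigma\succeq\Id/D$. Hence $\|\nabla_hw\|^2\ge(2-Ch^2D^4)\|w\|^2$.

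(c) Put $\mathcal J=\varpi\,(\Lambda z+J(z))$, so that the first term is $\Ea_0\langle\mathcal J,\nabla_h\psi\rangle$. Norms in this part refer to $\Ea_0$. Let $t=h^{1/4}$, and split functions into a low part, of degree at most $1/t$, and a high part. Note that $1/t\ge2D$.

Apply Lemma~\ref{lem:plane}(a) with $g=B_\nu^T\nabla\phi(X)$, and then Lemma~\ref{lem:matrix}(c). This gives
\[
\Ea_0\langle\mathcal J,\nabla_0\psi_{\rm low}\rangle=\kappa\B(\psi_{\rm low},\phi)=\kappa\B(\Pi\psi,\phi).
\]
By (a), replacing $\nabla_0$ with $\nabla_h$ costs at most $CDh^{1/2}\|z\|\|\psi\|$. The high part of $\psi$ contributes at most $\|\mathcal J_{\rm high}\|\|\nabla_h\psi\|$.

To bound $\|\mathcal J_{\rm high}\|$, mark with a star a copy of $(X,\xi,\xi')$ having correlation $e^{-t}$ with the original and the same $\nu$. A function $Y$ of degree $k$ satisfies $\|Y-Y^*\|^2=2(1-e^{-tk})\|Y\|^2$. Therefore $\|\mathcal J_{\rm high}\|\le\|\mathcal J-\mathcal J^*\|$ and $\|z-z^*\|^2\le4Dt\|z\|^2$. If $z$ and $z^*$ fall under different cases of \eqref{eq:J}, then $\sep(z)\le2|z-z^*|$. It follows that
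\[
|\mathcal J-\mathcal J^*|\le C\Err(z,|z-z^*|)+C|z|\,\mathbf 1\{\varpi\ne\varpi^*\}.
\]
By Lemma~\ref{lem:plane}(b) with $\gamma=0$ and $\zeta=t^{1/4}$, the first term has norm at most $C\sqrt D\,t^{1/8}\|z\|$.

The determinant has a bounded density, and its change has mean square $O(t)$. Splitting according to whether $|\det|\le t^{1/4}$ shows that it changes sign with probability $O(t^{1/4})$. By the Cauchy--Schwarz inequality for fixed $(\nu,X)$, the second term has norm at most $Ct^{1/16}\|z\|$. Since $\|z\|\le C\sqrt D\|\phi\|$, part (c) follows.
\end{IEEEproof}

\subsection{The Graph}

Let $R$ be a large perfect square. Cut each coordinate axis into $R$ intervals of equal Gaussian measure. This divides $\R^D$ into $P=R^D$ \emph{cells} of measure $1/P$. Let $\tilde\psi$ denote the average of $\psi$ over each cell. For polynomials $\phi$ of degree at most $2D$,
\begin{equation}
\|\phi-\tilde\phi\|^2\le CD\,9^{D}R^{-1/4}\|\phi\|^2. \label{eq:cells}
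\end{equation}
To see this, note that the averagings in the $D$ coordinates are commuting projections, so it suffices to treat one variable. The $2\sqrt R$ outermost intervals have measure $2R^{-1/2}$ and contribute at most $CR^{-1/4}\|\phi\|_4^2$. The other intervals have length $O(R^{-1/2})$, and the density varies by a bounded factor on each. By the Poincar\'e inequality they contribute at most $C\|\phi'\|^2/R\le CD\|\phi\|^2/R$.

The graph has one reservoir for each cell. For a list $I$ of four cells, let $p_I$ be the probability under $\Ea$ that $X_i\in I_i$ for all $i$. Given an integer $N_0\ge P^4$, install
\[
N_I=d\,\lceil N_0p_I\rceil
\]
junctions of type $I$. With $N=dN_0$, we have $0\le N_I/N-p_I\le1/N_0$, and there are at most $2N$ junctions. Sums over $I$ run over the types with $p_I>0$.

We take $m=\lceil e^{D^5}\rceil$. The parameters $1/h$, $R$, $N_0$, $d$ and the length $L$ in Lemma~\ref{lem:junction} will be chosen in that order. They and $P$ will all be $e^{O(D^4)}$, so $m$ exceeds any fixed polynomial in them. In particular the terminal cliques fit in the reservoirs, $Pm\le n\le2Pm$, the graph has $O(n)$ edges, and $d_{\max}=n^{o(1)}$. The natural unit of time, in rounds, is
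\[
\tau=\frac{Pm}{Nh^2}.
\]

\section{Proof of Theorem~\ref{th:main}}
\label{sec:proof}

We show that GGE converges at a rate of order $1/\tau$ per round, whereas $n(1-A(G))=O(D^{-\alpha}/\tau)$. In this section $K$ denotes a bound of the form $e^{CD^2}$, whose value may change.

\subsection{The Lyapunov Function}

Normalize so that $\bar x=0$ and $\|x(0)\|^2=n$. Regard the reservoir means of a state as a function $\theta\in L^2$ that is constant on cells. Then $\|\theta\|^2\le2$ at all times. Write
\[
\theta=\text{constant}+\phi+w,\qquad\phi=\Pi\theta,
\]
where $w$ contains only degrees above $2D$. Let $H$ act as $(Z^2)^{\otimes k}$ in degree $k$, and put $V_0=\langle H\phi,\phi\rangle$. By \eqref{eq:B} and Lemma~\ref{lem:matrix}(b),
\begin{equation}
\B(H\phi,\phi)\ge\tfrac12V_0,\qquad4^{-2D^2}\|\phi\|^2\le V_0\le\|\phi\|^2. \label{eq:H}
\end{equation}
For a weight $1\le\Gamma\le K$ chosen below, define
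\[
V(\theta)=V_0+\Gamma\|w\|^2,\qquad\psi=H\phi+\Gamma w .
\]
Thus $V$ is a quadratic form with gradient $2\psi$.

\subsection{The Flow Decreases $V$}

Run GGE for a \emph{window} of $L$ rounds from a state $x$ with $\|x\|^2\le n$. Define $\theta,\phi,w,\psi$ from $x$, and define $f_I,\Delta_I,\mu_I$ as in Lemma~\ref{lem:junction}. The errors inside the window are measured by
\[
\sigma=\Big(\sum_I\frac{N_I}N\mu_I^2\Big)^{1/2}+\frac{\|x\|_\infty}{\sqrt L},\qquad\iota=h^{1/64}+h^{-2}\sigma .
\]
Under $\Ea$, let $I$ be the list of cells containing $X_0,\dots,X_3$. We claim that
\begin{equation}
\Ea\langle f_I/h,\nabla_h\psi\rangle\ge V(\theta)-K(\iota+\iota^2). \label{eq:drift}
\end{equation}

Put $z=\nabla_0\phi$ and $y=\nabla_hw$. Since $\Delta_I/h=\nabla_h\phi+y$, Lemma~\ref{lem:junction} applied to $hz$, together with \eqref{eq:subadd}, gives
\[
f_I/h=\Lambda z+J(z)+\Lambda y+e_1+e_2,\qquad|e_1|\le2C_1\Err(z,|y|),\qquad|e_2|\le C\Err(z,\varrho),
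\]
where $\varrho=|\nabla_h\phi-\nabla_0\phi|+(\mu_I+\|x\|_\infty/\sqrt L)/h$. We pair each term with $\nabla_h\psi=\nabla_hH\phi+\Gamma y$, which has norm at most $K(1+\|y\|)$. Lemma~\ref{lem:plane} is applied conditionally on $(\nu,X)$.

\begin{itemize}
\item By Lemma~\ref{lem:gauss}(c) and \eqref{eq:H}, the term $\Lambda z+J(z)$ contributes at least $\frac\kappa2V_0-K\iota(1+\|y\|)$.

\item By orthogonality, $\Lambda y$ contributes exactly $\Lambda\Gamma\|y\|^2$.

\item By Lemma~\ref{lem:plane}(c), $|\Ea\langle e_1,\Gamma y\rangle|\le2C_1C_2\Gamma\|y\|^2$.

\item By Lemmas~\ref{lem:plane}(b) and~\ref{lem:gauss}(a),
\[
|\Ea\langle e_1,\nabla_hH\phi\rangle|\le CD\big(\zeta^{-1}\|y\|\|\phi\|+\sqrt\zeta\,\|\phi\|^2\big).
\]
Take $\zeta=e^{-7D^2}$. By \eqref{eq:H} and Young's inequality, the right side is at most $\frac12V_0+\Gamma\|y\|^2$ with $\Gamma=e^{20D^2}$. This fixes $\Gamma$.

\item We have $\|\varrho\|\le ChD^3+\sigma/h$. Lemma~\ref{lem:plane}(b) with $\zeta=\sqrt h$ gives $\|e_2\|\le K\iota$. So $e_2$ contributes at most $K\iota(1+\|y\|)$ in absolute value.
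\end{itemize}

Since $\kappa\ge\Lambda\ge2C_1C_2+3$, the total is at least $V_0+2\Gamma\|y\|^2-K\iota(1+\|y\|)$. Now $K\iota\|y\|\le\Gamma\|y\|^2+K^2\iota^2$, and $\|y\|\ge\|w\|$ by Lemma~\ref{lem:gauss}(b). This proves \eqref{eq:drift}.

\subsection{One Window}

Let $\theta^+$ give the reservoir means at the end of the window. A reservoir sum changes only when a terminal or relay is activated, and then by at most $\|x\|_\infty$. The number of such activations in the window has second moment $O(N^2L^2)$. Hence
\begin{equation}
\E\max_{k\text{ in the window}}\|\theta(k)-\theta\|_\infty^2\le C\|x\|_\infty^2(NL/m)^2. \label{eq:move}
\end{equation}
Because $\theta^+-\theta$ is constant on cells,
\[
V(\theta^+)\le V(\theta)+2\langle\tilde\psi,\theta^+-\theta\rangle+\Gamma\|\theta^+-\theta\|^2 .
\]
What the four classes of type $I$ lose together is gained by its relays, and is at most $2N_I\|x\|_\infty$ in absolute value. Therefore
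\[
\E\langle\tilde\psi,\theta^+-\theta\rangle=-\frac L\tau\bigg[\frac1{h^2}\sum_I\frac{N_I}N\sum_{i=1}^3(f_I)_i\big(\tilde\psi(I_i)-\tilde\psi(I_0)\big)+O\Big(\frac{\|x\|_\infty\|\tilde\psi\|_\infty}{h^2L}\Big)\bigg].
\]
The first term in brackets becomes the left side of \eqref{eq:drift} when we replace $N_I/N$ by $p_I$ and then $\tilde\psi$ by $\psi$.

Lemma~\ref{lem:junction} with $z=0$ gives $|f_I|\le C(|\Delta_I|+\mu_I+\sigma)$. Also $\|\Delta_I\|\le C$ under $\Ea$, while $|\Delta_I|$ and $\|\tilde\psi\|_\infty$ are at most $K\sqrt P$. In units of $L/\tau$, there are four errors.
\begin{itemize}
\item The differences $N_I/N-p_I$ sum to at most $P^4/N_0$. By the Cauchy--Schwarz inequality, the first replacement costs at most $Kh^{-2}P^3N_0^{-1/2}(1+\sigma)$.
\item The function $\psi-\Gamma\theta$ is a polynomial of degree at most $2D$ and norm at most $K$. So $\|\psi-\tilde\psi\|\le KR^{-1/8}$ by \eqref{eq:cells}, and the second replacement costs at most $Kh^{-2}R^{-1/8}(1+\sigma)$.
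\item The relay term is at most $Kh^{-2}P\sigma$.
\item By \eqref{eq:move}, the term $\Gamma\,\E\|\theta^+-\theta\|^2$ is at most $K\sigma^2PNL^2/(h^2m)\le\sigma^2$.
\end{itemize}

Let $\epsilon_0=e^{-2D^3}$. Choose $1/h=e^{O(D^3)}$, then $R=e^{O(D^3)}$, and then $N_0=e^{O(D^4)}$, so that the terms without $\sigma$, here and in \eqref{eq:drift}, total at most $\epsilon_0/2$. Applying Young's inequality to the terms linear in $\sigma$, we obtain
\begin{equation}
\E V(\theta^+)\le\Big(1-\frac{2L}\tau\Big)V(\theta)+\frac{2L}\tau\big(\epsilon_0+K_1\sigma^2\big), \label{eq:window}
\end{equation}
where $1\le K_1\le e^{O(D^4)}$ does not depend on $d$ or $L$.

\subsection{Convergence of GGE}

By \eqref{eq:energy},
\begin{equation}
\frac1n\sum_{k\ge0}\E F(x(k))\le n. \label{eq:budget}
\end{equation}
At some time in the first $\lceil\tau\rceil$ rounds, therefore, $\E F\le n/\tau\le2N$. By \eqref{eq:res}, and because each relay is adjacent to a terminal, $\|x\|_\infty^2\le C(F(x)+P)$. Since $\|x\|_\infty$ never increases, $\E\|x(k)\|_\infty^2\le C(N+P)$ from round $\lceil\tau\rceil$ on.

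Starting at that round, run $\lceil D^3\tau/L\rceil$ consecutive windows. Let $\sigma_j$ be the value of $\sigma$ for window $j$, and let $F_j$ be the average of $\E F$ over that window. By \eqref{eq:res} and \eqref{eq:move},
\[
\E\sigma_j^2\le\frac{CF_j}{Nd}+\frac{C(N+P)}L .
\]
By \eqref{eq:budget}, $\sum_jLF_j\le n$. Hence
\[
\sum_j\frac L\tau\,\E\sigma_j^2\le\frac Cd+\frac{CD^3(N+P)}L .
\]
Choose $d$ and then $L$, both at least $1/\epsilon_0$ and both $e^{O(D^4)}$, so that the right side is at most $\epsilon_0/K_1$. Since $V\le2\Gamma$, iterating \eqref{eq:window} gives $\E V\le K\epsilon_0$ after the last window. By \eqref{eq:H}, also $\E\Var\theta\le K\epsilon_0$, where $\Var\theta=\|\phi\|^2+\|w\|^2$.

Run one more window. By \eqref{eq:budget}, it contains a time at which $\E F\le n/L$. By \eqref{eq:move}, $\E\Var\theta\le K\epsilon_0$ still holds then. Since $x$ has zero sum, subtracting the mean of $\theta$ from every node does not decrease $\|x\|$. So \eqref{eq:res} gives
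\[
\|x\|^2\le CF(x)+n\Var\theta+8N\|x\|_\infty^2 .
\]
At that time the right side has expectation at most $K\epsilon_0n\le e^{-D^3}n$.

Put $k_1=\lfloor2D^3n\tau\rfloor$, which exceeds the number of iterations used. Undoing the normalization, we have shown that for every initial vector
\[
\E\|x(k_1)-\bar x\|^2\le e^{-D^3}\|x(0)-\bar x\|^2 .
\]
In particular the graph is connected. Restarting at multiples of $k_1$ gives the factor $e^{-jD^3}$ at time $jk_1$. Hence the $\limsup$ in Theorem~\ref{th:main} is at most $-1/(2n\tau)$. For $\epsilon\le1/n\le e^{-D^3}$, Markov's inequality gives
\begin{equation}
T^{GGE}(\epsilon)\le k_1\Big\lceil\frac{3\log\epsilon^{-1}}{D^3}\Big\rceil\le8n\tau\log\epsilon^{-1}. \label{eq:fast}
\end{equation}

\subsection{Comparison with the One-Step Constants}

Take $v$ from Lemma~\ref{lem:matrix}(a), let $\phi(X)=\langle v,X\rangle$, and put $\theta=\tilde\phi$. By \eqref{eq:cells} and the choice of $R$, $\|\theta-\phi\|\le h^2$. Hence $\Var\theta\ge1/4$. Since $\|\nabla_0\phi\|^2=\frac{13}4v^T\Sigma v$, Lemma~\ref{lem:gauss}(a) gives $\|\nabla_h\theta\|^2\le CD^{-\alpha}$.

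Let $x$ equal $\theta$ on the reservoirs, and give each relay of type $I$ the value of $I_0$. Then $\|x-\bar x\|^2\ge Pm/4$. Only junction edges join different values, so
\[
\sum_{\text{edges }st}(x_s-x_t)^2\le C\sum_IN_I|\Delta_I|^2\le CN\Big(h^2\|\nabla_h\theta\|^2+\frac{P^5}{N_0}\Big)\le CNh^2D^{-\alpha}.
\]
The left side is at least $F(x)$, and both ends of every junction edge have degree at least $d$. By \eqref{eq:A} and \eqref{eq:lambda},
\begin{equation}
1-A(G)\le\frac{CD^{-\alpha}}{n\tau},\qquad1-\lambda_2^{RG}\le\frac{CD^{-\alpha}}{d_{\max}\,n\tau}. \label{eq:slow}
\end{equation}
Combining \eqref{eq:slow} with \eqref{eq:fast}, \eqref{eq:rg} and the bound on the $\limsup$ proves the three assertions of Theorem~\ref{th:main}, with $D^\alpha/C$ in place of $(\log n)^c$. Since $\log n\le2D^5$, the theorem holds with $c=\alpha/6$ for all large even $D$. \hfill$\blacksquare$

\section{Conclusion}
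\label{sec:concl}

The constant $A(G)$ determines the averaging time of GGE up to constants at fixed accuracy, but it does not determine the rate of convergence. At accuracy $1/n$, the gain of GGE over randomized gossip can be $d_{\max}(\log n)^c$, and it is never more than $O(d_{\max}\log n)$. The extra factor comes from greedy choices among fluctuating values, which give the network a nonreversible drift although every exchange is symmetric.

Our graphs are designed for this purpose and are far too large to simulate. The exponent $c$ is very small, and its best value is unknown. We use large cliques to keep terminals close to their reservoir means, so we have not settled whether an unbounded gain is possible at bounded maximum degree. Nor have we determined the rate of GGE at high accuracy on grids or random geometric graphs. Theorem~\ref{th:main} shows that a proof that $A(G)$ gives the right rate there must use properties of those graphs.

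\end{document}
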